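# Extragradient Dissipates Entropy: Global Convergence without Regularization in Minimax Transport Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax loss used to learn optimal transport (OT) maps can have spurious global solutions. Kim, Lee and Kim showed that these are not stationary, and proposed running two-timescale extragradient (TTS-EG) on the unregularized loss. Convergence was left unproved. The loss is nonconvex in the map and can violate the weak Minty condition near every solution.

We find a Lyapunov function. When the potential is trained in a Sobolev norm of the target, the descent-ascent flow conserves the entropy of the generated distribution plus a squared norm of the potential. Extragradient dissipates this quantity through Bochner's formula. For orthogonal supports, where every map is a global solution, we deduce that the last iterate approaches the set of OT maps from every initialization of finite entropy. Plain TTS-EG needs a curvature condition, and a longer extrapolation step covers every smooth positive density on a closed manifold. This is also a global convergence theorem for an unregularized nonparametric GAN. The argument extends to two-layer potentials with trained neurons and to a class of nontrivial OT problems that require mass splitting. For an arbitrary smooth cost, it bounds the pushforward error.

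## 1 Introduction

A standard way to learn an OT map from a source $\mu$ to a target $\nu$ is to solve the Semi-Dual problem [Rout et al., 2022, Korotin et al., 2023]

$$\max_V\min_T\ \mathcal L(T,V):=\mathbb E\big[c(x,T(x,z))-V(T(x,z))\big]+\int V\,d\nu ,\tag{1}$$

where $x\sim\mu$ and $z\sim\xi$ is independent noise. When $\mu$ is singular, a global solution may fail to push $\mu\times\xi$ forward to $\nu$. Such solutions are called *spurious*, and the usual remedy is to smooth the source [Choi et al., 2025, Chu et al., 2026].

Kim, Lee and Kim [2026] proved that a global solution is non-spurious exactly when it is stationary in $V$. They therefore left the loss unchanged and applied TTS-EG, which worked in their experiments. The theory behind that method [Chae et al., 2024, Kim and Kim, 2024] identifies which stationary points are stable. It does not show that the iterates reach one in this problem. This leaves the question on which their proposal depends:

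*Does extragradient, with no regularization, converge to a true transport map from a distant initialization?*

We show that it does in the perpendicular-support setting that motivates their work. The reason is that **extragradient dissipates entropy, although entropy appears in neither the loss nor the algorithm**. To our knowledge, this is the first global convergence theorem for a nonparametric transport map trained adversarially by single-loop gradient steps, without injected noise, penalties, weight decay or a convexity constraint.

Our contributions are as follows.

- In Section 3, we prove global last-iterate convergence for orthogonal supports, with constant step sizes in either order. The squared pushforward error has time average $O(1/N)$.
- In Section 4, we prove global convergence for a two-layer potential with trained neurons, a nonconvex-nonconcave problem. We also give a finite-width bound that is uniform in time.
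- In Section 5, we treat product targets, where the OT map combines nonlinear transport with mass splitting. TTS-EG with a slow potential recovers the optimal plan from every spurious inner minimizer of finite entropy.
- In Section 6, we show that TTS-EG with a fast potential enforces the pushforward constraint for every source and every smooth cost.

We do not prove global optimality for arbitrary costs. Section 7 states the limitations, and Appendix E credits the ideas we use.

**Notations.** We write $\rho=T_\sharp(\mu\times\xi)$, and similarly $\rho_t,\bar\rho_t$. The relative entropy is $\mathrm{Ent}(\rho)=\int\log\frac{d\rho}{d\nu}\,d\rho\ge0$. The letters $C$ and $\delta$ denote positive constants that may change from line to line. Unless stated otherwise, they do not depend on the step sizes, the time or the initialization.

## 2 Background

**Geometry of the Target.** Let $M$ be a compact connected Riemannian manifold without boundary. Let $\nu=e^{-\psi}\mathrm{vol}$ be a probability measure with $\psi$ smooth. Maps take values in $M$, except in Section 5. Put

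$$\mathrm{div}_\nu v=\mathrm{div}\,v-\langle\nabla\psi,v\rangle,\qquad \mathcal Af=\mathrm{div}_\nu\nabla f,\qquad \mathrm{Ric}_\nu=\mathrm{Ric}+\nabla^2\psi .$$

Fix $\kappa\in\mathbb R$ with $\mathrm{Ric}_\nu\succeq\kappa$. The nonconstant eigenfunctions $\phi_i$ of $-\mathcal A$ are taken orthonormal in $L^2(\nu)$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$.

**Space of Potentials.** A gradient step in $V$ requires an inner product. Choose weights $k_i>0$ with $\sum_ik_i\lambda_i\|\phi_i\|_{C^3}^2<\infty$. For $V=\sum_iv_i\phi_i$, let

$$\|V\|^2=\sum_i v_i^2/k_i,\qquad \|V\|_1^2=\sum_i\lambda_iv_i^2/k_i\ \ge\ \lambda_1\|V\|^2 .$$

Let $\mathcal V$ be the Hilbert space with norm $\|\cdot\|$. The choice $k_i=\lambda_i^{-s}$ with $s$ large gives the Sobolev space $H^s(\nu)$ modulo constants. For a uniform target on a torus or sphere, every smooth invariant kernel with positive spectrum is of this form.

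The gradient of (1) in $\mathcal V$ is

$$g_\rho=-\sum_ik_i\Big(\int\phi_i\,d\rho\Big)\phi_i ,$$

and $\|g_\rho\|$ is the maximum mean discrepancy (MMD) between $\rho$ and $\nu$. Expanding in eigenfunctions gives

$$\langle V,g_\rho\rangle=-\int V\,d\rho,\qquad \langle V,g_\rho\rangle_1=\int\mathcal AV\,d\rho .\tag{2}$$

By Cauchy–Schwarz and the condition on the weights, for any coupling of $Y\sim\rho$ and $Y'\sim\rho'$,

$$\|V\|_{C^3}\le C\|V\|,\qquad\|g_\rho\|_1\le C,\qquad\|g_\rho-g_{\rho'}\|_1\le C\,\mathbb E\,d(Y,Y').\tag{3}$$

**Two-Timescale Extragradient.** We use the $L^2(\mu\times\xi)$ gradient for the map. With $c_x=c(x,\cdot)$, the iteration is

$$\begin{aligned}\bar T_t&=\exp_{T_t}\!\big(\gamma_T\nabla(V_t-c_x)(T_t)\big),&\bar V_t&=V_t+\theta\gamma_V\,g_{\rho_t},\\ T_{t+1}&=\exp_{T_t}\!\big(\gamma_T\,\Pi\,\nabla(\bar V_t-c_x)(\bar T_t)\big),&V_{t+1}&=V_t+\gamma_V\,g_{\bar\rho_t}.\end{aligned}\tag{4}$$

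Here $\Pi$ is parallel transport back along the extrapolation geodesic, and $\theta\ge1$ is fixed. TTS-EG is the case $\theta=1$. On a flat torus, $\exp_y(v)=y+v$ and $\Pi=I$, so (4) is then exactly update (10) of Kim, Lee and Kim [2026]. Throughout, $\beta:=\gamma_T\gamma_V$.

## 3 Extragradient Converges Globally for Orthogonal Supports

### 3.1 Motivating Example: A Conserved Quantity

**Example 3.1.** Suppose that $\mu$ and $M$ lie in orthogonal subspaces of a Euclidean space and that the cost is quadratic. Then $c(x,y)=c_1(x)+c_2(y)$. Writing the potential as $c_2+V$ turns (1), up to a constant, into

$$\mathcal L(T,V)=\int V\,d(\nu-\rho).\tag{5}$$

We may therefore take $c=0$. The optimal potential is $V=0$, and $(T,0)$ is a global solution for *every* map $T$. It is spurious unless $\rho=\nu$. The loss (5) is also that of the Zero-Infinity GAN [Lee and Kim, 2025].

The usual conditions for convergence of extragradient fail here. Let $F=(\nabla_T\mathcal L,-\nabla_V\mathcal L)$ and take the uniform measure on a circle. Let $T^\star$ be any OT map, and obtain $T$ from it by exchanging two short adjacent arcs of equal length. For a suitable $f$, the point $\omega=(T,\epsilon f)$ satisfies

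$$\langle F(\omega),\omega-(T^\star,0)\rangle=-\epsilon\,\mathbb E[f'(T)(T-T^\star)]=-\epsilon,\qquad\|F(\omega)\|^2=O(\epsilon^2).$$

Thus the weak Minty inequality [Diakonikolas et al., 2021] fails for every value of its parameter, arbitrarily close to every solution.

The problem has a different structure. Along the flow $\dot T=\gamma_T\nabla V(T)$, $\dot V=\gamma_Vg_\rho$, the continuity equation and (2) give

$$\frac d{dt}\mathrm{Ent}(\rho)=-\gamma_T\int\mathcal AV\,d\rho,\qquad\frac d{dt}\frac12\|V\|_1^2=\gamma_V\int\mathcal AV\,d\rho .$$

Hence the flow conserves

$$\mathcal H:=\mathrm{Ent}(\rho)+\frac{\gamma_T}{2\gamma_V}\|V\|_1^2 .\tag{6}$$

The change of $\mathcal H$ under a discrete method is therefore decided at second order in the step sizes.

### 3.2 Global Convergence

**Assumption 3.2.** $(2\theta-1)\lambda_1+\kappa>0$.

For TTS-EG this holds whenever $\mathrm{Ric}_\nu\succeq0$, the manifold form of log-concavity. Examples are the uniform measures on tori, spheres and compact connected Lie groups. The condition survives $C^2$-small perturbations of $\psi$. Every smooth positive density satisfies it for a large enough constant $\theta$.

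**Theorem 3.3.** *Let $c=0$ and suppose Assumption 3.2 holds. There are $\delta,C>0$ with the following property. Take any $(T_0,V_0)$ with $\mathrm{Ent}(\rho_0)<\infty$ and $\|V_0\|_1<\infty$, and any step sizes with*

$$\gamma_T\gamma_V\big(1+\mathrm{Ent}(\rho_0)\big)+\gamma_T^2\|V_0\|_1^2\le\delta .$$

*Then the iterates (4) satisfy*

$$\sum_{t\ge0}\|g_{\rho_t}\|^2\le C\Big(1+\frac{\mathcal H_0}{\beta}\Big),\qquad W_2(\rho_t,\nu)\to0,\qquad\|V_t\|\to0 .$$

*In particular, the $L^2$ distance from $T_t$ to the set of OT maps tends to zero.*

The ratio $\gamma_T/\gamma_V$ is arbitrary, so both the Semi-Dual and the Lagrangian orderings converge. The initial distribution may be concentrated in an arbitrarily small ball.

*Sketch of proof.* The first-order terms in $\mathcal H_{t+1}-\mathcal H_t$ cancel exactly at the extrapolated point. The second-order terms are

$$-\frac{\gamma_T^2}2\int\big(|\nabla^2V|^2+\mathrm{Ric}_\nu(\nabla V,\nabla V)\big)\,d\rho-\Big(\theta-\frac12\Big)\beta\|g_\rho\|_1^2 .$$

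The integrand is the one in Bochner's formula. Adding a multiple of $\gamma_T\mathcal L$ to $\mathcal H$ trades part of the last term for control of $\int|\nabla V|^2d\rho$. The resulting dissipation absorbs all higher-order terms. No pointwise bound on the density of $\rho_t$ is needed. See Appendix B. □

The theorem also covers the perpendicular segments of Kim, Lee and Kim [2026, Example 3.1], for maps into the target segment and cosine-series potentials. Reflect the segment to form a circle and symmetrize $\rho_0$. Every potential then stays even, so every update is an increasing diffeomorphism fixing the two endpoints.

## 4 Two-Layer Potentials Also Converge Globally

We keep the loss (5) and replace the linear potential by a network:

$$V(y)=\int\sigma(y,w)\,d(q^+-q^-)(w),\qquad G_\rho(w):=\int\sigma(y,w)\,d(\nu-\rho)(y).$$

The probability measures $q^\pm$ on $M$ are the laws of the neurons with output sign $\pm1$. A neuron of sign $\pm$ ascends the loss in the direction $\pm\nabla G_\rho$. We update each neuron by the extragradient rule used for $T$ in (4), with step size $\gamma_V$ and $\theta=1$.

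**Assumption 4.1.** We have $\kappa>0$. The manifold $M$ and the feature $\sigma$ are real-analytic, and $\mathcal A_y\sigma=\mathcal A_w\sigma$. Finally, $G_\rho$ is constant only when $\rho=\nu$.

For the uniform measure on a sphere of dimension at least two, this holds for ordinary neurons $\sigma(y,w)=\chi(\langle y,w\rangle)$. By the Funk–Hecke formula, it suffices that the activation $\chi$ be analytic on $[-1,1]$ with no vanishing Gegenbauer coefficient, as for $\chi=\exp$. For other analytic metrics and densities with $\kappa>0$, the heat kernel of $\mathcal A$ is admissible.

Define

$$D_T=\int\big(|\nabla V|^2+|\nabla^2V|^2\big)d\rho,\qquad D_V=\int\big(|\nabla G_\rho|^2+|\nabla^2G_\rho|^2\big)d(q^++q^-).$$

These dominate the squared gradient norms of the two players. Let $K_0=\mathrm{Ent}(\rho_0)+\mathrm{Ent}(q_0^+)+\mathrm{Ent}(q_0^-)$.

**Theorem 4.2.** *Under Assumption 4.1 there is $\delta>0$, independent of the initialization, such that the following holds. If $\gamma_T,\gamma_V\le\delta$ and $K_0<\infty$, then $\sum_t(D_{T,t}+D_{V,t})<\infty$, $W_2(\rho_t,\nu)\to0$, and $\nabla V_t\to0$ uniformly.*

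**Proposition 4.3.** *In the same setting, take $\gamma_T=\gamma_V=\gamma\le\delta$. Run the method on $n$ generated points and $n$ neurons of each sign, drawn independently from $\rho_0,q_0^+,q_0^-$. For all $n$ and $N$, the empirical measures satisfy*

$$\frac1N\sum_{t<N}\mathbb E\,[D_{T,t}+D_{V,t}]\le C\Big(\frac{K_0}{\gamma^2N}+\frac1{\gamma n}\Big).$$

## 5 A Slow Potential Recovers Mass-Splitting OT Maps

We next consider problems in which the cost determines the plan. Let $\mu$ lie on $\mathbb R^d$ and let the target be $\eta\times\nu$ on $\mathbb R^d\times M$, where $\mu$ and $\eta$ have finite second moments. The cost is

$$c(x,(r,y))=\tfrac12|x-r|^2+c_2(y).$$

This is the quadratic cost for a source confined to a linear subspace. Write $T=(R,Y)$.

**Assumption 5.1.** We have $\kappa\ge0$, and $\mu=(\nabla u^\star)_\sharp\eta$ for some $u^\star\in C^2(\mathbb R^d)$ with $0\prec lI\preceq\nabla^2u^\star\preceq LI$.

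Put $R^\star=(\nabla u^\star)^{-1}$. An optimal potential is $V^\star=\frac12|r|^2-u^\star(r)+c_2(y)$. Its inner minimizers are all maps of the form $(R^\star(x),Y(x,z))$. Such a map is an OT map exactly when $Y(x,\cdot)_\sharp\xi=\nu$ for almost every $x$. All the others are spurious. Define the conditional entropy

$$S=\int\mathrm{Ent}\big(Y(x,\cdot)_\sharp\xi\big)\,d\mu(x).\tag{7}$$

Let $\mathcal U$ be a Hilbert space continuously embedded in $C_b^3(\mathbb R^d)$, such as a Sobolev space of high order. Gradients in the potential are taken in $\mathcal U\oplus(\mathcal U\otimes\mathcal V)$, and MMD refers to the dual norm of this space. For the analysis, write the potential as $V^\star+U(r)+V(r,y)$ according to this decomposition. Fix $r_0>0$ such that $\|U\|\le2r_0$ implies $\|\nabla^2U\|_\infty\le l/2$.

**Theorem 5.2.** *Suppose Assumption 5.1 holds, $\theta=1$ and $\gamma_T\le l/(16L^2)$. Start from a potential $V^\star+U_0$ with $\|U_0\|\le r_0$, and from any inner minimizer $T_0$ for that potential with $S_0<\infty$. There are $\delta,C>0$, depending also on $\gamma_T$ and $S_0$, such that for $\gamma_V\le\delta$ and $N=\lceil\delta\gamma_V^{-3/2}\rceil$,*

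$$\frac1N\sum_{t<N}\Big(\mathbb E|R_t-R^\star(x)|^2+\mathrm{MMD}^2(\rho_t,\eta\times\nu)\Big)\le CN^{-1/3}.$$

The case $U_0=0$ starts the method at a spurious solution, however large its finite entropy. Since $x=\nabla u^\star(R^\star(x))$, the two errors together control the plan. For Sobolev $\mathcal U$, the plan of the best iterate converges weakly to the unique optimal plan as $\gamma_V\to0$.

*Sketch of proof.* For each $x$, the generated points stay on the graph of a function $M\to\mathbb R^d$. The slope of this graph adds a term to the entropy balance. Adding half the squared slope to $\mathcal H$ cancels that term. See Appendix D. □

## 6 A Fast Potential Enforces the Constraint for Every Cost

Return to maps into $M$. Define $S$ by (7) with $Y=T$, and use $S$ in place of $\mathrm{Ent}(\rho)$ in (6).

**Theorem 6.1.** *Suppose Assumption 3.2 holds. Let $\mu$ be arbitrary and $\sup_x\|c_x\|_{C^3}<\infty$. There are $\delta,C>0$ such that, whenever $\gamma_T+\beta(1+\mathcal H_0+N\gamma_T)\le\delta$,*

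$$\frac1N\sum_{t<N}\|g_{\rho_t}\|^2\le C\Big(\frac{1+\mathcal H_0}{\beta N}+\frac1{\gamma_V}\Big).$$

For example, take $V_0=0$, $\gamma_V=n$, $\gamma_T=n^{-3}$ and $N=n^4$, with $n$ large. The cost acts for a total time $N\gamma_T=n$, while the average squared pushforward error is $O(1/n)$.

## 7 Conclusion

In the settings above, extragradient removes spurious solutions by dissipating an entropy that the descent-ascent flow conserves. This gives convergence guarantees without monotonicity, Minty conditions or regularization.

**Limitations and Future Work.** Our global optimality results concern separable costs. Theorem 5.2 requires a product target, is local in the potential, and has a finite horizon. Theorem 6.1 gives feasibility only. In all results, the map is trained in function space or as particles, and gradients are exact. The manifold $M$ is known, and the norm or feature of the potential must be compatible with $\mathcal A$. Constants may depend on the dimension. Neural maps, minibatch gradients and incompatible kernels remain open.

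## A The Jacobian of an Extragradient Step

For a $C^1$ diffeomorphism $\Phi$ of $M$, let

$$\ell_\Phi(y)=\log|\det d\Phi(y)|+\psi(y)-\psi(\Phi(y)).$$

The change of variables formula gives

$$\mathrm{Ent}(\Phi_\sharp\rho)=\mathrm{Ent}(\rho)-\int\ell_\Phi\,d\rho .\tag{8}$$

The *jet* of a vector field $v$ at $y$ is $J=(p,H)=(v(y),\nabla v(y))$. Put $|J|^2=|p|^2+|H|^2$, with the Hilbert–Schmidt norm on $H$, and

$$\Gamma(J)=\mathrm{tr}(H^2)+\mathrm{Ric}_\nu(p,p).$$

**Lemma A.1.** *Let $v,\bar v$ be vector fields with $C^1$ norms at most $\delta$. Define $\bar y=\exp_yv(y)$ and $\Phi(y)=\exp_y(\Pi\bar v(\bar y))$. Then $y\mapsto\bar y$ and $\Phi$ are diffeomorphisms. Let $J$ be the jet of $v$ at $y$, and let $\bar J$ be the jet of $\bar v$ at $\bar y$, transported to $y$. Then*

$$\Big|\ell_\Phi(y)-\mathrm{div}_\nu\bar v(\bar y)-\tfrac12\Gamma(J)\Big|\le C\big(|J|^3+|J||\bar J-J|+|\bar J-J|^2\big).$$

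*Proof.* Both maps are $C^1$-close to the identity, so they are diffeomorphisms.

**Step 1. A single geodesic step.** Let $u$ be a smooth field with jet $J_u=(p,H)$ at $y$, and let $E_s(y)=\exp_y(su(y))$. In a parallel frame, the Jacobi equation gives

$$dE_s=I+sH-\tfrac{s^2}2\mathrm{Riem}(\cdot,p)p+O(s^3).$$

Expanding $\log\det$, and expanding $\psi$ along the geodesic, yields

$$\ell_{E_s}(y)=s\,\mathrm{div}_\nu u(y)-\tfrac{s^2}2\Gamma(J_u)+O(s^3).\tag{9}$$

**Step 2. Reduction to equal jets.** By the chain rule, $\ell_\Phi(y)-\mathrm{div}_\nu\bar v(\bar y)$ is a smooth function $\mathcal F(y,J,\bar J)$ near the zero jets. Taking $\bar v=0$ shows $\mathcal F(y,J,0)=0$. Taking $v=0$ and using (9) shows $\mathcal F(y,0,\bar J)=O(|\bar J|^2)$. Hence, uniformly on $M$,

$$\mathcal F=\mathcal Q_y(J,\bar J)+O(|J|^3+|\bar J|^3)$$

for a quadratic form $\mathcal Q_y$. The lemma follows if $\mathcal Q_y(J,J)=\frac12\Gamma(J)$.

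**Step 3. Comparison with the implicit step.** Take $v=\bar v=su$, where $u$ has the prescribed jet, and let $\Psi_s=E_{-s}^{-1}$. Reversing the geodesic from $\Psi_s(y)$ to $y$ gives

$$\Psi_s(y)=\exp_y\big(s\,\Pi\,u(\Psi_s(y))\big),$$

with $\Pi$ taken along that geodesic. The points $\Psi_s(y)$ and $\bar y$ agree up to $O(s^2)$. Therefore $\Psi_s$ and $\Phi$ agree up to $O(s^3)$. So do their derivatives in $y$, because both are smooth in $(s,y)$. By (9),

$$\ell_\Phi(y)=-\ell_{E_{-s}}(\Psi_s(y))+O(s^3)=s\,\mathrm{div}_\nu u(\bar y)+\tfrac{s^2}2\Gamma(J_u)+O(s^3).$$

This identifies $\mathcal Q_y(J_u,J_u)$. □

The term $\Gamma$ has opposite signs in (9) and in Lemma A.1. This is the difference between a gradient step and an extragradient step.

## B Proofs in Sections 3 and 6

### B.1 One-step dissipation

We allow a general cost, drop the time index, and mark the next iterate by a prime. Let $a_x=\gamma_T(V-c_x)$, and let $J=(p,H)$ be the jet of $\nabla a_x$ at $T(x,z)$. Write $g,\bar g,g'$ for $g_\rho,g_{\bar\rho},g_{\rho'}$. Put

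$$D=\mathbb E|J|^2+\beta\|g\|_1^2,\qquad\varepsilon=\sqrt\beta+\sup_x\|a_x\|_{C^3}.$$

By Assumption 3.2, we can fix $b$ with $\max(0,-\kappa)<b<(2\theta-1)\lambda_1$. Define

$$\mathcal E=\mathcal H+\tfrac b2\gamma_T\mathcal L(T,V).$$

The entropy term of $\mathcal H$, denoted by $S$ here, is $\mathrm{Ent}(\rho)$ for Theorem 3.3 and the conditional entropy for Theorem 6.1.

**Lemma B.1.** *There are $\varepsilon_0,\delta_0>0$ such that, if $\varepsilon\le\varepsilon_0$, then*

$$\mathcal E'\le\mathcal E-\delta_0D+\gamma_T\sup_x\|\mathcal Ac_x\|_\infty .$$

*Proof.* **Step 1. The entropy.** Put $\bar a_x=\gamma_T(\bar V-c_x)=a_x+\theta\beta g$. Then $T'=\Phi_x(T)$, where $\Phi_x$ is the map of Lemma A.1 for $v=\nabla a_x$ and $\bar v=\nabla\bar a_x$. When $c=0$, this map does not depend on $x$. In both settings, (8) therefore gives $S'-S=-\mathbb E\,\ell_{\Phi_x}(T)$.

Write $\bar J=(\bar p,\bar H)$. By (3),

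$$|J|\le C\varepsilon,\qquad|\bar J-J|\le C\|a_x\|_{C^3}|p|+C\beta\|g\|_{C^2}\le C\varepsilon\big(|p|+\sqrt\beta\|g\|_1\big).\tag{10}$$

Lemma A.1 yields

$$S'-S=-\gamma_T\mathbb E\,\mathcal A\bar V(\bar T)+\gamma_T\mathbb E\,\mathcal Ac_x(\bar T)-\tfrac12\mathbb E\,\Gamma(J)+O(\varepsilon D).\tag{11}$$

**Step 2. The potential.** By (3) and (10), both $\|\bar g-g\|_1$ and $\|g'-g\|_1$ are at most $C\sqrt D$. Using $V=\bar V-\theta\gamma_Vg$ and (2),

$$\begin{aligned}\frac{\gamma_T}{2\gamma_V}\big(\|V'\|_1^2-\|V\|_1^2\big)&=\gamma_T\langle\bar V,\bar g\rangle_1-\theta\beta\langle g,\bar g\rangle_1+\tfrac\beta2\|\bar g\|_1^2\\&=\gamma_T\mathbb E\,\mathcal A\bar V(\bar T)-(\theta-\tfrac12)\beta\|g\|_1^2+O(\varepsilon D).\end{aligned}\tag{12}$$

**Step 3. The loss.** Change $T$ first and then $V$. This gives

$$\gamma_T(\mathcal L'-\mathcal L)=-\mathbb E[a_x(T')-a_x(T)]+\beta\langle\bar g,g'\rangle .$$

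Since $a_x(T')-a_x(T)=\langle p,\bar p\rangle+O(\varepsilon|\bar p|^2)$, (10) implies

$$\gamma_T(\mathcal L'-\mathcal L)=-\mathbb E|p|^2+\beta\|g\|^2+O(\varepsilon D).\tag{13}$$

**Step 4. Summation.** Add (11), (12) and $b/2$ times (13). The terms containing $\mathcal A\bar V$ cancel. Since $H$ is symmetric, $\Gamma(J)\ge|H|^2+\kappa|p|^2$. Apart from the cost term and $O(\varepsilon D)$, the sum is at most

$$-\tfrac12\mathbb E|H|^2-\tfrac12(\kappa+b)\,\mathbb E|p|^2-\tfrac12\big(2\theta-1-b/\lambda_1\big)\beta\|g\|_1^2 .$$

All three coefficients are negative, so this expression is at most $-2\delta_0D$ for some $\delta_0>0$. Choose $\varepsilon_0$ so that the error is at most $\delta_0D$. □

### B.2 Proof of Theorem 3.3

Here $\mathcal L=\langle V,g\rangle$. By (3) and Young's inequality,

$$\tfrac12\mathcal H-C\beta\le\mathcal E\le\tfrac32\mathcal H+C\beta,\qquad\varepsilon^2\le C\beta(1+\mathcal H).\tag{14}$$

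The step-size condition gives $\beta(1+\mathcal H_0)\le\delta$. If $\mathcal E_t\le\mathcal E_0$, then $\mathcal H_t\le3\mathcal H_0+C\beta$, and so $\varepsilon_t^2\le C\delta$. For small $\delta$, Lemma B.1 applies and gives $\mathcal E_{t+1}\le\mathcal E_t-\delta_0D_t$. By induction this holds for all $t$. Summing,

$$\sum_t\Big(\beta\|g_{\rho_t}\|_1^2+\gamma_T^2\int|\nabla V_t|^2d\rho_t\Big)\le C(\mathcal H_0+\beta).$$

This proves the first claim, and shows that $\int\phi_i\,d\rho_t\to0$ for every $i$. The eigenfunctions and the constants span a dense subspace of $C(M)$. Hence $\rho_t\to\nu$ weakly, which on $M$ is equivalent to convergence in $W_2$.

The sequence $V_t$ is bounded in $\|\cdot\|_1$. Since $\lambda_i\to\infty$, it is relatively compact in $\mathcal V$. Any limit point $V$ is also a $C^1$ limit, so along a subsequence

$$\int|\nabla V|^2d\nu=\lim\int|\nabla V_t|^2d\rho_t=0 .$$

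As $V$ has mean zero, $V=0$.

Finally, $\rho_t$ is absolutely continuous. By McCann [2001], there is a map $\tau_t$ pushing $\rho_t$ to $\nu$ with $\int d(y,\tau_t(y))^2d\rho_t=W_2^2(\rho_t,\nu)$. The cost is separable, so $\tau_t\circ T_t$ is an OT map. Its $L^2$ distance from $T_t$ is $W_2(\rho_t,\nu)$. □

### B.3 Proof of Theorem 6.1

The cost is bounded. So the first two inequalities of (14) hold with $C(\beta+\gamma_T)$ in place of $C\beta$, and $\varepsilon^2\le C\beta(1+\mathcal H)+C\gamma_T^2$.

Let $C_1=\sup_x\|\mathcal Ac_x\|_\infty$. If $t<N$ and $\mathcal E_t\le\mathcal E_0+C_1t\gamma_T$, then $\mathcal H_t\le C(1+\mathcal H_0+N\gamma_T)$, and so $\varepsilon_t^2\le C\delta$. Lemma B.1 applies and continues the induction. Summing it gives

$$\beta\sum_{t<N}\|g_{\rho_t}\|_1^2\le C(1+\mathcal H_0+N\gamma_T).$$

Divide by $\beta N$. □

## C Proofs in Section 4

### C.1 Proof of Theorem 4.2

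Write $G=G_\rho$ and $\bar G=G_{\bar\rho}$. One step pushes $\rho,q^+,q^-$ forward by three maps $\Phi_T,\Phi_+,\Phi_-$ of the form in Lemma A.1. Their pairs of fields are

$$(\gamma_T\nabla V,\ \gamma_T\nabla\bar V)\qquad\text{and}\qquad(\pm\gamma_V\nabla G,\ \pm\gamma_V\nabla\bar G).$$

The functions $V,\bar V,G,\bar G$ are bounded in $C^3$ in terms of $\sigma$ alone. The lemma therefore applies whenever $\gamma=\max(\gamma_T,\gamma_V)$ is small. Let $D=\gamma_TD_T+\gamma_VD_V$. We claim that, for arbitrary probability measures $\rho,q^\pm$,

$$\frac1{\gamma_T}\int\ell_{\Phi_T}\,d\rho+\frac1{\gamma_V}\sum_\pm\int\ell_{\Phi_\pm}\,dq^\pm\ge\tfrac14\min(1,\kappa)\,D .\tag{15}$$

**Step 1. The first-order terms cancel.** Since $\mathcal A_w\sigma=\mathcal A_y\sigma$,

$$\int\mathcal A\bar G\,d(\bar q^+-\bar q^-)=\int\mathcal A\bar V\,d(\nu-\bar\rho)=-\int\mathcal A\bar V\,d\bar\rho .$$

**Step 2. The second-order terms dominate.** The $\Gamma$ terms contribute at least $\frac12\min(1,\kappa)D$. By smoothness of $\sigma$,

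$$\|\bar V-V\|_{C^2}\le C\gamma_V\sqrt{D_V},\qquad\|\bar G-G\|_{C^2}\le C\gamma_T\sqrt{D_T}.$$

For the jets of $\Phi_T$ we thus have

$$|J|\le C\gamma_T,\qquad\|J\|_{L^2(\rho)}=\gamma_T\sqrt{D_T}\le\sqrt{\gamma D},\qquad\|\bar J-J\|_{L^2(\rho)}\le C\gamma_T\sqrt{\gamma D}.$$

The integrated error in Lemma A.1, divided by $\gamma_T$, is at most $C\gamma D$. The same bound holds for $\Phi_\pm$ after division by $\gamma_V$. This proves (15) for small $\gamma$.

**Step 3. Identification of the limit.** By (8) and (15), the nonnegative quantity

$$\mathrm{Ent}(\rho_t)/\gamma_T+\big(\mathrm{Ent}(q_t^+)+\mathrm{Ent}(q_t^-)\big)/\gamma_V$$

decreases by at least $\frac14\min(1,\kappa)D_t$ at step $t$. Hence $\sum_tD_t<\infty$ and the entropies stay bounded.

Let $(\rho,q^+,q^-)$ be a weak limit point. Lower semicontinuity of entropy gives $q^+\ll\nu$. The functionals $D_T$ and $D_V$ are weakly continuous, so both vanish at the limit. Thus the analytic function $G_\rho$ has zero differential on a set of positive volume, and it must be constant. Assumption 4.1 gives $\rho=\nu$. Then $D_T=0$ forces the limiting potential to be constant.

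Weak convergence of $q^\pm$ implies $C^1$ convergence of the potential. Since the limit point was arbitrary, both convergence claims follow by compactness. □

### C.2 Proof of Proposition 4.3

One step is a smooth map $\boldsymbol\Phi$ of $M^{3n}$. Each coordinate is moved by one of the maps $\Phi_T,\Phi_\pm$ built from the empirical measures. Write $d\boldsymbol\Phi=B+Z$, where $B$ is the block-diagonal derivative with these three maps held fixed.

The derivative of $V$ or $G$ with respect to any one coordinate is $O(1/n)$ in $C^2$. Hence that coordinate moves its own extrapolated position at rate $O(1)$, and every other one at rate $O(\gamma/n)$. The derivatives of $\bar V$ and $\bar G$ are therefore $O(1/n)$ as well. Every block of $Z$ is consequently $O(\gamma/n)$.

The blocks of $B^{-1}$ are bounded, so the trace and the Hilbert–Schmidt norm of $B^{-1}Z$ are $O(\gamma)$, uniformly in $n$. For small $\gamma$, it follows that $d\boldsymbol\Phi$ is invertible and $|\log\det(I+B^{-1}Z)|\le C\gamma$. Thus $\boldsymbol\Phi$ is a covering map. It is homotopic to the identity, so it is a diffeomorphism.

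Apply (15) to the empirical measures. Relative to $\nu^{\otimes3n}$, this gives

$$\ell_{\boldsymbol\Phi}\ge\tfrac14\min(1,\kappa)\,n\gamma^2(D_T+D_V)-C\gamma .$$

The joint law initially has relative entropy $nK_0$, and relative entropy is nonnegative. Summing (8) over $N$ steps proves the bound. □

## D Proof of Theorem 5.2

Constants here may depend on $\gamma_T$ and $S_0$. Put $\varepsilon=\sqrt\beta$, so that $\gamma_V=O(\varepsilon^2)$. For $V=\sum_iV_i(r)\phi_i(y)$, define $\|V\|^2=\sum_i\|V_i\|_{\mathcal U}^2/k_i$ and $\|V\|_1^2=\sum_i\lambda_i\|V_i\|_{\mathcal U}^2/k_i$.

Let $h$ and $g$ be the gradients of the loss in $U$ and $V$. Then

$$\mathrm{MMD}^2=\|h\|^2+\|g\|^2,\qquad\langle U,h\rangle=\mathbb E[U(R^\star)-U(R)],\qquad\langle V,g\rangle_1=\mathbb E\,\mathcal A_yV(R,Y).$$

The bounds (3) hold for $V$ and $g$ on the product space, by the same proof. Also $\|h\|\le C\min(1,\mathbb E|R-R^\star|)$.

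Set $a=\gamma_TV$ and $F(r)=\gamma_T\big(u^\star(r)-\langle x,r\rangle-U(r)\big)$. The map updates are

$$\begin{aligned}\bar R&=R-\nabla F(R)+\nabla_ra(R,Y),&\bar Y&=\exp_Y\nabla_ya(R,Y),\\R'&=R-\nabla\bar F(\bar R)+\nabla_r\bar a(\bar R,\bar Y),&Y'&=\exp_Y\Pi\,\nabla_y\bar a(\bar R,\bar Y).\end{aligned}$$

We work under the induction hypothesis that, up to the current time,

$$\|U\|\le\tfrac32r_0,\qquad\|a\|_1^2\le2\beta(S_0+1).\tag{16}$$

It implies $\|a\|_{C^3}=O(\varepsilon)$. Each half-step changes $U$ and $a$ by $O(\varepsilon^2)$ in their Hilbert norms, and hence in $C^3$.

For small $\varepsilon$, the Hessians of $F$ and $\bar F$ have spectrum in $[\alpha,\Lambda]$, where $\alpha=\gamma_Tl/2$ and $\Lambda=2\gamma_TL$. The bound on $\gamma_T$ gives $\Lambda^2\le\alpha/2$ and $\Lambda\le1/8$. For symmetric matrices $A_1,A_2$ with such spectra, it follows that

$$\|I-A_2(I-A_1)\|_{\rm op}\le1-\alpha/2 .\tag{17}$$

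**Step 1. All moves are small.** Let $e=\nabla F(R)$, which is zero initially. Integrating the Hessian along the two moves of $R$ gives

$$R'-R=-(I-A_1)e+O(\varepsilon),\qquad e'=\big(I-A_2(I-A_1)\big)e+O(\varepsilon),$$

with $A_1,A_2$ as in (17). Hence $|e|\le C\varepsilon$ uniformly in time, and every half-step moves $(R,Y)$ by $O(\varepsilon)$.

**Step 2. The points stay on a graph.** We claim that $R=\zeta_x(Y)$ for a $C^1$ function $\zeta_x:M\to\mathbb R^d$ whose differential $P$ satisfies $|P|\le C\varepsilon$ everywhere. Initially $\zeta_x$ is constant, because $F$ has a unique minimizer.

Assume $|P|\le1$ and apply the updates to the whole graph. The field $v(y)=\nabla_ya(\zeta_x(y),y)$ has $C^1$ norm $O(\varepsilon)$. Thus $y\mapsto\bar y$ is a diffeomorphism with differential $I+O(\varepsilon)$, where tangent spaces are identified by parallel transport. The extrapolated points therefore form a graph $\bar\zeta_x$. The same argument, applied to $\bar v(y)=\nabla_y\bar a(\bar\zeta_x(y),y)$ and the map $\Phi_x$ of Lemma A.1, gives a graph $\zeta_x'$.

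Let $A=\nabla^2F$ and $Q=d_y\nabla_ra$ at the current point. Let $\bar A,\bar Q$ be their extrapolated counterparts. Differentiating the updates gives

$$\begin{aligned}\bar P&=P-AP+Q+O(\varepsilon|P|+\varepsilon^2),\\P'&=P-\bar A\bar P+\bar Q+O(\varepsilon|P|+\varepsilon^2).\end{aligned}\tag{18}$$

By (17), $|P'|\le(1-\alpha/2+C\varepsilon)|P|+C\varepsilon$. This proves the claim for small $\varepsilon$.

**Step 3. Entropy balance.** We have $\nabla v=\nabla_y^2a+Q^\top P$, and similarly for $\bar v$. At the generated points, Steps 1 and 2 give

$$|J|=O(\varepsilon),\qquad|\bar J-J|=O(\varepsilon^2),\qquad|\bar Q-Q|=O(\varepsilon^2).$$

The matrix $\nabla v$ is symmetric up to $O(\varepsilon^2)$, and $\kappa\ge0$. Hence $\Gamma(J)\ge-C\varepsilon^3$. Lemma A.1 and (8), applied for each $x$, yield

$$S'-S\le-\mathbb E\,\mathcal A_y\bar a(\bar R,\bar Y)-\mathbb E\langle\bar Q,\bar P\rangle+C\varepsilon^3 .\tag{19}$$

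For the slope, use the identity

$$\tfrac12|P'|^2-\tfrac12|P|^2=\langle\bar P,P'-P\rangle+\tfrac12|P'-\bar P|^2-\tfrac12|P-\bar P|^2 .\tag{20}$$

By (18), the first term on the right is at most $-\alpha|\bar P|^2+\langle\bar Q,\bar P\rangle+C\varepsilon^3$. Also

$$P'-\bar P=A(P-\bar P)+(A-\bar A)\bar P+O(\varepsilon^2).$$

So the second term is at most $\Lambda^2|P-\bar P|^2+\Lambda^2|\bar P|^2+C\varepsilon^3$. Since $\Lambda^2\le\min(\alpha,\frac12)$,

$$\tfrac12|P'|^2-\tfrac12|P|^2\le\langle\bar Q,\bar P\rangle+C\varepsilon^3 .\tag{21}$$

For the potential, the first line of (12) with $\theta=1$ gives

$$\frac{\|a'\|_1^2-\|a\|_1^2}{2\beta}=\mathbb E\,\mathcal A_y\bar a(\bar R,\bar Y)-\tfrac\beta2\|g\|_1^2+\tfrac\beta2\|\bar g-g\|_1^2 ,\tag{22}$$

where the last term is $O(\varepsilon^4)$. Put $\widetilde{\mathcal H}=S+\frac12\mathbb E|P|^2+\|a\|_1^2/(2\beta)$, so that $\widetilde{\mathcal H}_0=S_0$. Adding (19), (21) and (22),

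$$\widetilde{\mathcal H}'\le\widetilde{\mathcal H}-\tfrac\beta2\|g\|_1^2+C\varepsilon^3 .\tag{23}$$

**Step 4. The transport component.** Let $\mathcal K=\frac12\mathbb E|R-R^\star|^2+\frac{\gamma_T}{2\gamma_V}\|U\|^2$ and $\Delta=\bar R-R^\star$. Apply the identity (20) to $R-R^\star$ and to $U$. By Step 1,

$$\begin{aligned}\mathcal K'-\mathcal K\le{}&-\gamma_T\mathbb E\langle\Delta,\nabla u^\star(\bar R)-x\rangle\\&+\gamma_T\mathbb E\big[\bar U(R^\star)-\bar U(\bar R)+\langle\nabla\bar U(\bar R),\Delta\rangle\big]+C\varepsilon\,\mathbb E|\Delta|+C\varepsilon^2 .\end{aligned}$$

The first term is at most $-\gamma_Tl\,\mathbb E|\Delta|^2$, and the second is at most $\frac14\gamma_Tl\,\mathbb E|\Delta|^2$. Young's inequality and $|\bar R-R|\le C\varepsilon$ give

$$\mathcal K'\le\mathcal K-\tfrac14\gamma_Tl\,\mathbb E|R-R^\star|^2+C\varepsilon^2 .\tag{24}$$

**Step 5. Closing the induction.** For $\gamma_V\le\delta\le1$, the choice of $N$ gives $N\varepsilon^3\le C\delta$. If $\delta$ is small, (23) implies $\widetilde{\mathcal H}_t\le S_0+1$ for $t\le N$. This is the second bound in (16).

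Strong convexity gives $|R_0-R^\star|\le\|\nabla U_0\|_\infty/l\le C$. Then (24) implies

$$\|U_t\|^2\le r_0^2+C\varepsilon^2(1+N\varepsilon^2)\le r_0^2+C\varepsilon ,$$

which gives the first bound in (16). Thus (23) and (24) hold for all $t<N$.

Now fix $\delta$. Since $\mathcal K_0\le C\varepsilon^{-2}$, summing the two inequalities gives

$$\frac1N\sum_{t<N}\big(\|g_t\|_1^2+\mathbb E|R_t-R^\star|^2\big)\le\frac C{N\varepsilon^2}+C\varepsilon\le CN^{-1/3}.$$

Together with $\|h_t\|\le C\,\mathbb E|R_t-R^\star|$, this proves the theorem. □

## E Related Work: Entropy in Adversarial Dynamics

**Closest convergence results.** For Semi-Dual OT, Chu et al. [2026] prove recovery under source smoothing. Selitskiy and Millard [2026] characterize convergence of maps by the objective gap and the marginal error. Neither proves convergence of the unregularized training iteration. Lee and Kim [2025] introduced the loss (5) as a GAN objective and studied extragradient on it.

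For games between particle distributions, Lu [2022] obtains global convergence using Langevin noise. The stability theorems of Seo et al. [2026] and An and Wang [2026] are local. When the potential is maximized out under a norm penalty, one obtains an MMD flow. For Riesz kernels on the torus, which are not adapted to the target, Chizat et al. [2026] prove global convergence in the Coulomb case and local convergence for smoother kernels. Tian et al. [2026] add a gradient penalty.

**Borrowed ideas.** Chewi et al. [2020] built kernels from the spectrum of $\mathcal A$ to make the entropy decay of a particle flow explicit. The conservation of (6) is a deterministic mean-field counterpart of the product invariant measure of self-repelling diffusions [Benaïm and Gauthier, 2017]. Entropy-type conserved quantities are also known for replicator dynamics [Mertikopoulos et al., 2018]. There, players change weights rather than positions, and the game is bilinear in the variables being updated.

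Formula (9) is the Lagrangian form of Bochner's formula [Villani, 2008, Chapter 14]. Identity (20) is standard in extragradient analysis [Nemirovski, 2004]. Longer extrapolation steps appear in Hsieh et al. [2020], and Riemannian extragradient in Hu et al. [2024]. The use of joint entropy in Proposition 4.3 follows the approach of Banerjee et al. [2025] for Stein variational gradient descent.
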